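\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,esint}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title[Almost everywhere piecewise linear networks]{Almost everywhere piecewise linear functions and infinite width shallow ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
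McCarty proved that a piecewise linear function computed by a shallow ReLU network of infinite width and finite cost is computed by a finite network. We ask what remains true when the linear pieces cover the domain only up to a null set. The measure of the network may then have no atoms, but we prove that the creases are still whole hyperplanes: the function fails to be locally affine exactly on the union of the hyperplanes in the support of the measure. More generally, the neurons whose hyperplanes meet a region where the network is smooth contribute no singular part to its Hessian anywhere. In particular, compactly supported finite cost functions of two or more variables lie in $W^{2,1}$. The proof rests on a projection theorem: if the Fourier transform of a finite real measure vanishes on an open cone, then almost all of its one-dimensional projections are absolutely continuous.
\end{abstract}
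\maketitle

\section{Introduction}
Let $\sigma(t)=\max\{0,t\}$ and $d\geq2$. A shallow ReLU network on $\R^d$ is a linear combination of neurons $\sigma(a\cdot x-b)$, where $a$ is a unit vector and $b\in\R$. The neurons with parameters $(a,b)$ and $(-a,-b)$ differ by an affine function, so we index neurons by the space $\Hyp$ of hyperplanes $\{a\cdot x=b\}$, fixing one normal for each. A finite signed measure $\mu$ on $\Hyp$ defines the infinite width network
\[
f_\mu(x)=\int_{\Hyp}\bigl(\sigma(a\cdot x-b)-\sigma(-b)\bigr)\,d\mu(a,b).
\]
A function has \emph{finite cost} if it is the sum of some $f_\mu$ and an affine function, and it then determines $\mu$ \cite{OWSS}. This class contains the Barron functions of \cite{EW}.

Ongie, Willett, Soudry and Srebro \cite{OWSS} conjectured that a finite cost function with finitely many linear pieces is a finite network, and McCarty \cite{McC} proved it. She also treated countably many polyhedral pieces with non-empty interiors, provided that they cover every point of $\R^d$. In both cases $\mu$ is purely atomic, and each atom creases the function along its entire hyperplane.

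In the calculus of variations, the pieces of a countably piecewise affine function are usually required to cover only almost every point \cite{DM}. The set left over can then have dimension $d$, and atoms no longer account for the creases. For instance, an antiderivative of the Cantor function is an atomless network that is affine on countably many intervals of full measure. It is also true in general that neurons can cancel along parts of their hyperplanes, since every smooth bump has finite cost \cite{OWSS}. This suggests the following question.

\begin{question}
Suppose a finite cost function is affine on each of countably many polyhedra that cover almost all of $\R^d$. Must its creases still be whole hyperplanes? Can it have compact support?
\end{question}

The known structure theorems concern much smaller singular sets. E and Wojtowytsch \cite{EW} placed the points of non-differentiability of a Barron function in countably many affine subspaces, but the functions in question may be $C^1$. Rezaei and Wojtowytsch \cite{RW} observed that the Hessian of a Barron function is a measure. They proved that if, in the plane, it is square integrable off a closed set of locally finite length, then that set can be replaced by a locally finite union of lines. We answer the question for all null sets in every dimension.

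\begin{theorem*}
Let $f=f_\mu$ be affine on each of countably many polyhedra that cover almost all of $\R^d$. Then the set of points near which $f$ is not affine is exactly the union of the hyperplanes in $\supp\mu$. In particular, if $f$ is affine outside a compact set, then it is affine.
\end{theorem*}

Corollary~\ref{cor:main} gives a version on any domain, and Corollary~\ref{cor:global} recovers McCarty's results. The conclusion can fail if the uncovered set is only nowhere dense and of arbitrarily small measure. We deduce the theorem from a statement about all finite cost functions (Corollary~\ref{cor:hessian}): if $f_\mu$ is $C^\infty$ on an open set, then the neurons whose hyperplanes meet that set add up to a function in $W^{2,1}_{\mathrm{loc}}(\R^d)$.

In McCarty's coordinates on $\Hyp$, the second derivatives of $f_\mu$ along vertical lines are the one-dimensional projections of a single measure $\nu$. Where $f_\mu$ is smooth, the localized Fourier transform of $\nu$ decays in a cone. Such gaps have been studied as variants of the F.~and M.~Riesz theorem by Brummelhuis \cite{Bru}, Roginskaya and Wojciechowski \cite{RoW}, and Ayoush and Wojciechowski \cite{AW}; see \cite{ADHR} for the analogue under differential constraints. A gap controls the projections in the directions \emph{inside} the cone, and so forces $\nu$ to have dimension at least one. We need the directions outside the cone. Marstrand's theorem requires dimension greater than one, and in dimension one almost every projection of a measure can be singular \cite[Chapters 9 and 18]{Mat}. Our main work is Theorem~\ref{thm:main}, which shows that a gap in a cone excludes this.

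The proof approximates $\nu$ by a line at each point and scale. The lines can turn only when mass separates from them, which limits their total turning (Proposition~\ref{prop:sum}). On the other hand, lines that come very close to a given direction must fold many times in order to leave it (Lemma~\ref{lem:fold}). Together these facts show that at a typical point the lines stay away from a typical direction. The flatness coefficients and stopping times are modeled on Jones \cite{Jon} and David and Semmes \cite{DS}, and the last step is Kaufman's energy argument \cite{Kau}.

\subsection{Notation}
We write $\M(W)$ for the finite real Borel measures on $W$, and $\pi\nu$ for the image of $\nu$ under a map $\pi$. The Fourier transform is $\hat\nu(\zeta)=\int e^{-i\zeta\cdot w}\,d\nu(w)$, and its support is the spectrum. The space $\Hyp$ has the topology of $(\mathbb{S}^{d-1}\times\R)/\pm$, and normals are taken from a fixed Borel half of the sphere. Averages are denoted by $\fint$. Dyadic intervals are half open, and $3I$ is the union of $I$ and its two neighbors. The constant $C$ may change from line to line.

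\section{Preliminaries}
\begin{definition}
Let $\Omega\subseteq\R^d$ be open and connected. The \textbf{crease set} of $f$ in $\Omega$ consists of the points of $\Omega$ that have no neighborhood on which $f$ is affine. We call $f$ \textbf{almost everywhere piecewise linear} on $\Omega$ if it is affine on each of countably many convex polyhedra that cover $\Omega$ up to a null set.
\end{definition}
\begin{remark}
This holds if and only if the crease set is null, because polyhedra have null boundaries and open sets are countable unions of small cubes.
\end{remark}

The following coordinates come from \cite{McC}. Write $x=(z,y)\in\R^{d-1}\times\R$. To a hyperplane with $a_d\neq0$ assign the point $(\xi,v)=(a_1,\dots,a_{d-1},b)/a_d\in\R^d$. The hyperplane is then the graph $y=\pi_z(\xi,v)$, where
\[
\pi_z(\xi,v)\coloneqq v-z\cdot\xi .
\]
Let $\nu\in\M(\R^d)$ be the image of $|a_d|\mu$. Differentiating each neuron twice gives
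\begin{equation}\label{eq:slice}
\partial_y^2f_\mu(z,\cdot)=\pi_z\nu\qquad\text{for every }z\in\R^{d-1}.
\end{equation}
In particular, if $f_\mu$ is affine then $\hat\nu=0$. Since the vertical direction is arbitrary, this gives $\mu=0$.

The next lemma is a case of the microlocal correspondence for Radon transforms \cite{Qui}. We include a proof because $\nu$ need not have compact support.

\begin{lemma}\label{lem:micro}
Suppose $f_\mu$ is $C^\infty$ near $(z_0,y_0)$ and $\pi_{z_0}(w_0)=y_0$. Then $w_0$ has a neighborhood $O$ with the following property. For every real $\varphi\in C_c^\infty(O)$ there is a real Schwartz function $\psi$ such that the Fourier transform of $\varphi\nu-\psi$ vanishes on a non-empty open cone.
\end{lemma}
\begin{proof}
Put $e_z=(-z,1)$, so that $\widehat{\pi_z\nu}(s)=\hat\nu(se_z)$. By \eqref{eq:slice} we can choose a ball $Z$ about $z_0$, a function $\chi\in C_c^\infty(\R)$ and a neighborhood $O$ so that $\chi\,\pi_z\nu$ is bounded in $C_c^\infty(\R)$ for $z\in Z$, and $\chi=1$ on $\pi_z(O)$ for $z\in Z$.

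Let $\zeta=\lambda e_{z'}$, where $z'$ lies in a smaller concentric ball and $\lambda\to+\infty$. Frequencies $\zeta'$ outside $\{se_z: s>0,\ z\in Z\}$ satisfy $|\zeta|+|\zeta'|\leq C|\zeta-\zeta'|$. Hence, for every $N$,
\[
(2\pi)^d\,\widehat{\varphi\nu}(\zeta)=(\hat\varphi*\hat\nu)(\zeta)=\int_Z\int_\R\hat\varphi(\zeta-se_z)\,\widehat{\pi_z\nu}(s)\,s^{d-1}\,ds\,dz+O(\lambda^{-N}).
\]
Now $\hat\varphi(\zeta-se_z)=\int e^{isy}p(y)\,dy$, where $p$ is the image under $\pi_z$ of $\varphi(w)e^{-i\zeta\cdot w}\,dw$. It is smooth and compactly supported in $\pi_z(O)$. The inner integral is a constant multiple of $\int p^{(d-1)}\,d\pi_z\nu$, so it is unchanged when $\pi_z\nu$ is replaced by $\chi\,\pi_z\nu$. The transform of the latter decays rapidly, uniformly in $z$. Therefore $\widehat{\varphi\nu}(\zeta)=O(\lambda^{-N})$.

The same applies to $\varphi$ times any monomial, and to $-\zeta$ because the measures are real. Thus $\widehat{\varphi\nu}$ and all its derivatives decay rapidly in an open double cone. Take a smooth, real, even cutoff with bounded derivatives that equals $1$ on a smaller double cone and is supported in the union of the larger one and a ball. Let $\hat\psi$ be its product with $\widehat{\varphi\nu}$.
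\end{proof}

All our results on networks follow from the next theorem, which is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose $\nu\in\M(\R^d)$ and $\hat\nu$ vanishes on a non-empty open cone. Then for almost every $e\in\R^d$, the image of $\nu$ under $w\mapsto e\cdot w$ is absolutely continuous.
\end{theorem}

We will use a standard inequality of Plancherel--P\'olya type \cite[Chapter 1]{Tri}. It matters below that it holds for $p<1$.

\begin{lemma}\label{lem:pp}
Let $g\in L^1(\R)$ have spectrum in $[-1/r,1/r]$. For $0<p\leq1$, $i\geq0$, $N\geq1$ and $t\in\R$,
\[
\sup_{|s-t|\leq4r}|r^ig^{(i)}(s)|^p\leq C_{p,i,N}\sum_{k\geq0}2^{-Nk}\fint_{|s-t|\leq2^kr}|g(s)|^p\,ds .
\]
\end{lemma}
\begin{proof}
Take $r=1$, $t=0$ and $W(s)=(1+|s|)^{-M}$ with $M$ large. Convolution with a fixed Schwartz function reproduces $g$, so
\[
\sup W|g^{(i)}|\leq C\int W|g|\leq C\bigl(\sup W|g|\bigr)^{1-p}\int(W|g|)^p .
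\]
The case $i=0$ gives $(\sup W|g|)^p\leq C\int(W|g|)^p$, and substituting this back gives the claim.
\end{proof}

\section{Constructing Approximate Tangent Lines}\label{sec:lines}
In this section $\nu\in\M(\R^2)$ is non-zero and
\begin{equation}\label{eq:cone}
\hat\nu(\zeta_1,\zeta_2)=0\qquad\text{whenever }|\zeta_1|>|\zeta_2|.
\end{equation}
Put $\eta=|\nu|$. Points are written $w=(t,v)$ and $w'=(t',v')$. We use the maximum norm, so the closed ball $B(w,r)$ is a square.

For each $\zeta$, the first marginal of $e^{-i\zeta\cdot w}\nu$ has compact spectrum and is therefore absolutely continuous. Trigonometric polynomials are dense in $L^1(\eta)$, so the first marginal of $\eta$ is absolutely continuous too. We may thus disintegrate along vertical lines: $\nu=\nu_s\,ds$ and $\eta=\eta_s\,ds$, where $\nu_s\in\M(\R)$ and $\eta_s=|\nu_s|$.

Let $g$ be a Schwartz function with spectrum in $[-1/r,1/r]$. By \eqref{eq:cone},
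\[
\av{g}(s)\coloneqq\int g(u)\,d\nu_s(u)
\]
is an integrable function with spectrum in $[-1/r,1/r]$, and we use its smooth representative. By separability, the formula holds for all such $g$ and $r$ outside a single null set of $s$.

Define the density and its regularization by
\[
\Theta(w,r)\coloneqq\frac{\eta(B(w,r))}{r},\qquad D(w,r)\coloneqq\sup_{\lambda\geq1}\lambda^{-1/2}\,\Theta(w,\lambda r).
\]
Then $0<D<\infty$. For $\lambda\geq1$ and $|w-w'|\leq\lambda r$,
\begin{equation}\label{eq:doubling}
\begin{gathered}
\lambda^{-1}D(w,r)\leq D(w,\lambda r)\leq\lambda^{1/2}D(w,r),\\
D(w',r)\leq(1+\lambda)^{3/2}D(w,r).
\end{gathered}
\end{equation}
Fix a Schwartz function $\phi\geq0$ with spectrum in $[-1,1]$ and $\phi\geq1$ on $[-1,1]$. Write $g_{v,r}(u)=g((u-v)/r)$. If $g(u)$ is $\phi(u)$ or $u\phi(u)$, then Lemma~\ref{lem:pp} with $p=1$ gives
\begin{equation}\label{eq:upper}
r^i\,|\av{g_{v,r}}^{(i)}(s)|\leq CD(w,r)\qquad(|s-t|\leq4r,\ i\leq2).
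\end{equation}

\begin{lemma}\label{lem:harnack}
For $\eta$-almost every $w$ the following hold.
\begin{enumerate}
\item For each $A\geq4$, as $r\to0$,
\[
\Theta(w,r)\leq2\inf_{|s-t|\leq4r}|\av{\phi_{v,Ar}}(s)|+\bigl(CA^{-1/2}+o(1)\bigr)D(w,r),
\]
where $C$ depends only on $\phi$.
\item There is $C(w)$ such that $D(w,\rho)\leq C(w)D(w,r)$ for $0<\rho\leq r\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the differentiation theorem in the plane and on each vertical line. For almost every $w$, after changing the sign of $\nu$ if necessary, $\nu^-$ has density zero with respect to $\eta$ at $w$, and $\nu_t^-$ has density zero with respect to $\eta_t$ at $v$. Since $\eta=\nu+2\nu^-$,
\[
\eta(B(w,r))\leq\int_{t-r}^{t+r}\av{\phi_{v,Ar}}(s)\,ds+C\sum_{k\geq0}2^{-2k}\,\nu^-(B(w,2^kAr)).
\]
We have $\eta(B(w,2^kAr))\leq(2^kA)^{3/2}rD(w,r)$, so the sum is $o(rD(w,r))$ by dominated convergence. By \eqref{eq:upper} and \eqref{eq:doubling}, the oscillation of $\av{\phi_{v,Ar}}$ on $|s-t|\leq4r$ is at most $CA^{-1}D(w,Ar)\leq CA^{-1/2}D(w,r)$. This proves (1).

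For (2), put $\tilde\Theta(r)=\eta_t([v-r,v+r])$ and $\tilde D(r)=\sup_{\lambda\geq1}\lambda^{-1/2}\tilde\Theta(\lambda r)$. The function $\tilde D$ is positive and non-decreasing. Part (1) with a large fixed $A$ and $s=t$ gives $\Theta\leq C\tilde D+D/2$ for small $r$. Conversely, for small $r$,
\[
\tilde\Theta(r)\leq\av{\phi_{v,r}}(t)+2\int\phi_{v,r}\,d\nu_t^-\leq CD(w,r)+\tilde D(r)/2 .
\]
Note that $r^{-1/2}D(w,r)=\sup_{R\geq r}R^{-1/2}\Theta(w,R)$ is non-increasing and bounded below on $(0,1]$, and likewise for $\tilde D$. Multiply the two inequalities at radius $R$ by $R^{-1/2}$ and take suprema over $R\geq r$. The radii that are not small contribute a constant. It follows that $D(w,\cdot)$ and $\tilde D$ are comparable on $(0,1]$, which proves (2).
\end{proof}

By Lemma~\ref{lem:harnack}, $\eta$-almost all of the plane is covered by countably many Borel sets $E$ of the following kind. There are constants $C_0\geq1$, $c_0=(2C_0)^{-3}$, $A\geq4$ and a power of two $r_*\leq1$, chosen in this order, such that for $w\in E$ and $0<\rho\leq r\leq r_*$,
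\begin{gather}
D(w,\rho)\leq C_0D(w,r),\qquad D(w,r)\leq C_0,\label{eq:E1}\\
\Theta(w,r)\geq c_0D(w,r)\quad\Longrightarrow\quad\inf_{|s-t|\leq4r}|\av{\phi_{v,Ar}}(s)|\geq\tfrac14c_0D(w,r).\label{eq:E2}
\end{gather}
Fix such a set $E$. From now on, constants may depend on $\nu$ and $E$.

\begin{definition}
A \textbf{scale} is a number $2^{-k}r_*$ with $k\geq0$ an integer. For $w\in E$ and a scale $r$, the pair $(w,r)$ is \textbf{good} if $\Theta(w,r)\geq c_0D(w,r)$, and \textbf{bad} otherwise. For $0<\tau<1/2$, let $\Sc_\tau(w)$ be the set of scales $r$ such that $D(w,\rho)\geq\tau^5$ for some scale $\rho\leq r$.
\end{definition}

On $\Sc_\tau(w)$ we have $\tau^5/C_0\leq D(w,r)\leq C_0$. If $(w,r)$ is bad and $\lambda=(2C_0)^{-2}$, then $\Theta(w,R)\leq\lambda^{1/2}D(w,r)$ for $\lambda r\leq R\leq r$. Hence $D(w,\lambda r)\leq\lambda^{1/2}D(w,r)$, and \eqref{eq:E1} gives $D(w,\rho)\leq D(w,r)/2$ for all $\rho\leq\lambda r$. Therefore
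\begin{equation}\label{eq:bad}
\#\{r\in\Sc_\tau(w):(w,r)\text{ is bad}\}\leq C\log(1/\tau).
\end{equation}

For a good pair, consider the curve of centers of mass
\[
\gamma_{w,r}\coloneqq\frac{\av{u\,\phi_{v,Ar}}}{\av{\phi_{v,Ar}}}\qquad\text{on }I_{w,r}\coloneqq[t-4r,t+4r].
\]
Let $\ell_{w,r}$ be its first order Taylor polynomial at $t$, and let $\theta(w,r)$ be the slope of $\ell_{w,r}$. By \eqref{eq:upper} and \eqref{eq:E2}, there is $C_1\geq2$ with
\begin{equation}\label{eq:C1}
|\ell_{w,r}(t)-v|\leq C_1r,\qquad|\theta(w,r)|\leq C_1,\qquad r\sup_{I_{w,r}}|\gamma_{w,r}''|\leq C_1 .
\end{equation}
The next quantities measure how far the slices $\eta_s$ are from point masses. For any $r>0$ put
\begin{gather*}
q_s(v,r)\coloneqq\iint_{[v-r,v+r]^2}\frac{|u-u'|}{r}\,d\eta_s(u)\,d\eta_s(u'),\\
\alpha(w,r)\coloneqq\frac1{D(w,r)^2}\Bigl(\fint_{|s-t|\leq r}q_s(v,r)^{1/4}\,ds\Bigr)^4,\qquad\alpha^*(w,r)\coloneqq\sup_{k\geq0}2^{-k}\alpha(w,2^kr).
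\end{gather*}
Jensen's inequality shows that $\alpha\leq1$. Finally, put
\[
\beta(w,r)\coloneqq\alpha^*(w,r)+r\sup_{I_{w,r}}|\gamma_{w,r}''|
\]
for good pairs. For bad pairs put $\beta(w,r)=1$ and $\theta(w,r)=0$. Thus $\beta$ is bounded, and a pair with $\beta<1$ is good.

\begin{lemma}\label{lem:compare}
There is $L\geq1$ with the following property. Let $(w,r)$ and $(w',r')$ be good, with $r'\in\{r,r/2\}$, $|t-t'|\leq2r$ and $|w-w'|\leq6C_1r$. Then
\[
\sup_{I_{w,r}}|\ell_{w,r}-\ell_{w',r'}|\leq L\beta(w,r)\,r,\qquad|\theta(w,r)-\theta(w',r')|\leq L\beta(w,r).
\]
If $r'=r/2$, then also
\[
\beta(w',r')\leq\tfrac12\beta(w,r)+C\alpha^*(w,r)\leq L\beta(w,r).
\]
\end{lemma}
\begin{proof}
Put $g=\phi_{v,Ar}$ and $h=\phi_{v',Ar'}$. Then $\gamma_{w,r}-\gamma_{w',r'}=\Delta/(\av g\av h)$, where
\[
\Delta(s)=\bigl(\av{ug}\av h-\av g\av{uh}\bigr)(s)=\iint(u-u')\,g(u)\,h(u')\,d\nu_s(u)\,d\nu_s(u').
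\]
The function $\Delta$ is integrable, and its spectrum lies in $[-1/r,1/r]$ because $A\geq4$. For every $N$ and almost every $s$,
\[
|\Delta(s)/r|^{1/4}\leq C_N\sum_{l\geq0}2^{-Nl}\,q_s(v,2^lr)^{1/4}.
\]
With $j=\max\{k,l\}$, the definition of $\alpha^*$ and \eqref{eq:doubling} give
\begin{align*}
\fint_{|s-t|\leq2^kr}q_s(v,2^lr)^{1/4}\,ds&\leq2^{2j}\fint_{|s-t|\leq2^jr}q_s(v,2^jr)^{1/4}\,ds\\
&\leq2^{3j}\bigl(D(w,r)^2\alpha^*(w,r)\bigr)^{1/4}.
\end{align*}
Lemma~\ref{lem:pp} with $p=1/4$ now yields $r^{i-1}|\Delta^{(i)}|\leq CD(w,r)^2\alpha^*(w,r)$ on $I_{w,r}$ for $i\leq2$. The denominator is controlled by \eqref{eq:doubling}, \eqref{eq:upper} and \eqref{eq:E2}, so
\[
r^{i-1}\bigl|(\gamma_{w,r}-\gamma_{w',r'})^{(i)}\bigr|\leq C\alpha^*(w,r)\qquad\text{on }I_{w,r}\cap I_{w',r'},\quad i\leq2 .
\]
Evaluating at $t'$ and applying Taylor's theorem to $\gamma_{w,r}$ proves the first two estimates.

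If $r'=r/2$, then $I_{w',r'}\subseteq I_{w,r}$. Moreover $B(w',2^kr')\subseteq B(w,2^{k+k_0}r)$ for a fixed $k_0$, which gives $\alpha^*(w',r')\leq C\alpha^*(w,r)$. The case $i=2$ then proves the last estimate.
\end{proof}

The density may be halved about $\log(1/\tau)$ times along $\Sc_\tau(w)$. The point of the next estimate is that this factor disappears once the coefficients are truncated at $\tau$.

\begin{proposition}\label{prop:sum}
There is $C$ such that for all $0<\tau<1/2$,
\[
\int_E\sum_{r\in\Sc_\tau(w)}\min\{\beta(w,r),\tau\}\,d\eta(w)\leq C .
\]
\end{proposition}
\begin{proof}
Let $\Gamma(h)=h/(1+\sqrt{h/\tau})$. This function is increasing and subadditive, $x\mapsto\Gamma(x^2)$ is convex on $[0,\infty)$, and
\[
\tfrac12\min\{h,\tau\}\leq\Gamma(h)\leq\min\{h,\sqrt{\tau h}\},\qquad\Gamma(\lambda h)\leq\max\{\lambda,\sqrt\lambda\}\,\Gamma(h).
\]
If $(w,r)$ and $(w,2r)$ are good, Lemma~\ref{lem:compare} gives
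\[
\Gamma(\beta(w,r))\leq2^{-1/2}\,\Gamma(\beta(w,2r))+C\sum_{k\geq0}2^{-k/2}\,\Gamma(\alpha(w,2^kr)).
\]
By \eqref{eq:bad} there are at most $C\log(1/\tau)$ other scales in $\Sc_\tau(w)$, and each has $\Gamma(\beta)\leq C\sqrt\tau$. Sum over the scales in $\Sc_\tau(w)$ above a cutoff and absorb the first term. The terms with $2^kr>r_*$ have a bounded sum. It therefore suffices to prove
\begin{equation}\label{eq:alphasum}
\int_E\sum_{r\in\Sc_\tau(w)}\Gamma(\alpha(w,r))\,d\eta(w)\leq C .
\end{equation}

Fix $w\in E$ and $r\in\Sc_\tau(w)$, and write $D=D(w,r)$. The interval $[v-r,v+r]$ lies in an interval $J$ of length $8r$ from one of the two dyadic grids
\[
\bigl\{2^{-k}\bigl([0,1)+l+(-1)^ki/3\bigr):k,l\in\mathbb Z\bigr\},\qquad i=0,1 .
\]
Put $h_s=q_s(v,r)/(\eta_s(J)+D)^2$. With averages over $|s-t|\leq r$, we have $\fint(\eta_s(J)+D)\,ds\leq CD$. The Cauchy--Schwarz inequality gives $\alpha(w,r)^{1/2}\leq C\fint h_s^{1/2}\,ds$, and Jensen's inequality gives
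\begin{equation}\label{eq:jensen}
\Gamma(\alpha(w,r))\leq C\fint\Gamma(h_s)\,ds .
\end{equation}

For an interval $J'$ of the same grid, let $M=\eta_s(J')$ and let $m\leq M/2$ be the mass of its lighter half. Two distinct points of $J$ lie in different halves of exactly one $J'\subseteq J$, so
\[
h_s\leq2\sum_{J'\subseteq J}\frac{|J'|}{r}\,\frac{mM}{(M+D)^2}.
\]
Since $\tau^5/C_0\leq D\leq C_0$, the properties of $\Gamma$ imply
\begin{equation}\label{eq:G}
D\,\Gamma(h_s)\leq C\sum_{J'\subseteq J}\Bigl(\frac{|J'|}{|J|}\Bigr)^{1/2}G_s(J'),
\end{equation}
where $G_s(J')\coloneqq m\min\bigl\{M/\tau^5,\ 1/M,\ 1,\ \sqrt{\tau M/m}\bigr\}$, and $G_s(J')=0$ if $m=0$.

We claim that $\sum_{J'}G_s(J')\leq C\eta_s(\R)$ for each grid. Write the factor $m$ as an integral over the lighter half. It then suffices to bound the sum of the minima over those $J'$ whose lighter half contains a given point. These intervals are nested, and the mass of each is at most the value of $m$ for the preceding one. In particular the masses decrease geometrically, so the terms with $M<\tau^5$ or $M>1$ have a bounded sum. At most $C\log(1/\tau)$ terms remain. At most eleven of them have $M/m>\tau^{-1/2}$, and each of the others is at most $\tau^{1/4}$. This proves the claim.

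For fixed $s$ and $J$, the rectangle $[s-r,s+r]\times J$ lies in $B(w,8r)$ for each of its points $w$. Hence the $\eta$-integral of $1/(rD(w,r))$ over it is at most $C$. By \eqref{eq:jensen} and \eqref{eq:G}, the left side of \eqref{eq:alphasum} is at most
\[
C\int\sum_J\sum_{J'\subseteq J}\Bigl(\frac{|J'|}{|J|}\Bigr)^{1/2}G_s(J')\,ds\leq C\int\eta_s(\R)\,ds=C\eta(\R^2).\qedhere
\]
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}
A graph confined to a thin horizontal strip can be steep on much of its length only by folding many times. We need the following form of this observation.

\begin{lemma}\label{lem:fold}
Let $\mathcal T$ be a finite family of dyadic subintervals of a dyadic interval $R$ that contains all ancestors in $R$ of its members. Suppose each $I\in\mathcal T$ carries an affine function $g_I$ and a number $\beta_I\geq0$, and put $\omega_I=|g_I'|$. Assume that, for some $L\geq1$,
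\[
\sup_{I'}|g_I-g_{I'}|\leq L\beta_I|I|,\qquad|g_I'-g_{I'}'|\leq L\beta_I,\qquad\beta_{I'}\leq L\beta_I
\]
whenever $I,I'\in\mathcal T$, $I'\subseteq3I$ and $|I'|=|I|/2$. Call $I$ critical if $\omega_I\leq1000L\beta_I$. Then
\[
\sum_P(\omega_P+\beta_P)|P|\leq(16L)^{n+1}(\omega_R+\beta_R)|R|,
\]
where $P$ runs over the minimal members of $\mathcal T$ with at most $n$ critical strict ancestors.
\end{lemma}
\begin{proof}
Let $\mathcal P$ consist of the maximal intervals among those that are critical or minimal. We first show that
\begin{equation}\label{eq:onestep}
\sum_{P\in\mathcal P}(\omega_P+\beta_P)|P|\leq8(\omega_R+\beta_R)|R|.
\end{equation}
We may assume that $R\notin\mathcal P$. Put $\kappa=10^{-3}$. If $I$ is not critical and $I'$ is as in the hypothesis, then $\omega_I>0$, $|\omega_{I'}-\omega_I|\leq\kappa\omega_I$ and $\beta_{I'}\leq\omega_{I'}$. Suppose $Q\in\mathcal T$ is not critical, $P\in\mathcal P$, $P\subseteq3Q$ and $|P|<|Q|$. Summing a geometric series along the ancestors of $P$ gives
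\begin{equation}\label{eq:tele}
\sup_P|g_P-g_Q|\leq3\kappa\,\omega_Q|Q|.
\end{equation}
Take distinct $P,P'\in\mathcal P$ with $|P|\geq|P'|$, and points $s,s'$ in their middle halves. Let $Q$ be the smallest strict ancestor of $P$ with $|Q|\geq|s-s'|$. Then $P'\subseteq3Q$, and $|Q|\leq8|s-s'|$ because $|s-s'|\geq|P|/4$. By \eqref{eq:tele},
\[
|g_P(s)-g_{P'}(s')|\geq(1/8-6\kappa)\,\omega_Q|Q|>0 .
\]
Thus the images of the middle halves under the maps $g_P$ are disjoint. They have lengths $\omega_P|P|/2$, and by \eqref{eq:tele} with $Q=R$ they lie in an interval of length $2\omega_R|R|$. As $\beta_P\leq\omega_P$, this proves \eqref{eq:onestep}, and with it the case $n=0$.

Each child $I'$ of $P$ satisfies $\omega_{I'}+\beta_{I'}\leq2L(\omega_P+\beta_P)$. The general case follows by applying the case $n-1$ below the children of the critical members of $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
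There are five steps:
\begin{enumerate}
\item \textbf{Reduction to the Plane}
\item \textbf{Discarding Exceptional Directions}
\item \textbf{Counting Folds}
\item \textbf{Avoidance of Typical Directions}
\item \textbf{Conclusion with an Energy Estimate}.
\end{enumerate}

\medskip\noindent\textbf{Reduction to the Plane}\\
Fix $e_0\neq0$ in the cone. Since $\nu$ is real, $\hat\nu$ also vanishes on the opposite cone. For any $e_1$ and all large $M$, the image of $\nu$ under $w\mapsto(Me_0\cdot w,\,e_1\cdot w)$ therefore satisfies \eqref{eq:cone}. Its image under $\pi_z(t,v)=v-zt$ is the projection of $\nu$ with $e=e_1-zMe_0$. By Fubini's theorem, we may assume that we are in the setting of Section~\ref{sec:lines}. It suffices to show that $\pi_z(\eta|_E)$ is absolutely continuous for almost every $z\in\R$.

Define the tilt
\[
T_z(w,r)\coloneqq|\theta(w,r)-z|+\beta(w,r).
\]
Under the hypotheses of Lemma~\ref{lem:compare} with $r'=r/2$,
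\begin{equation}\label{eq:tilt}
T_z(w',r/2)\leq2L\,T_z(w,r).
\end{equation}
Let $E_0$ be the set of $w\in E$ with $D(w,r)\to0$ as $r\to0$. For these points $\Sc_\tau(w)$ is finite. Let $X_\tau$ be the set of $(w,z)\in E_0\times\R$ for which some scale $r$ satisfies
\begin{equation}\label{eq:hit}
\tau^{9/2}<D(w,r)\leq\tau^4\quad\text{and}\quad T_z(w,r)\leq\tau^2 .
\end{equation}
The next two steps show that, for small $\tau$,
\begin{equation}\label{eq:rare}
(\eta\times dz)(X_\tau)\leq\frac{C}{\log(1/\tau)} .
\end{equation}

\medskip\noindent\textbf{Discarding Exceptional Directions}\\
For a dyadic square $Q$ whose side is a scale $r$, let $Z_Q$ be the convex hull of the set of $z$ such that $T_z(w',r)\leq\tau$ for some $w'\in Q\cap E$. By Lemma~\ref{lem:compare}, its length is at most $C\tau$.

For $w\in E_0$, call $r\in\Sc_\tau(w)$ \emph{terminal} if $r/2\notin\Sc_\tau(w)$ or $(w,r/2)$ is bad. Discard $(w,z)$ if $z\in Z_Q$ for a square $Q$ of terminal side $r$ that meets $B(w,2r)$. By \eqref{eq:bad}, these pairs have measure at most $C\tau\log(1/\tau)$.

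Let $n$ be the largest integer with $(16L)^n\leq\tau^{-1/4}$. Discard $(w,z)$ also if more than $n$ scales $r\in\Sc_\tau(w)$ satisfy
\begin{equation}\label{eq:crit}
|\theta(w,r)-z|\leq1001L^2\min\{\beta(w,r),\tau\}.
\end{equation}
By Proposition~\ref{prop:sum}, the number of such scales has $(\eta\times dz)$-integral at most $C$. These pairs therefore have measure at most $C/\log(1/\tau)$.

\medskip\noindent\textbf{Counting Folds}\\
Fix $z$, and let $F$ be the set of $w$ such that $(w,z)$ lies in $X_\tau$ and was not discarded. It is empty unless $|z|\leq C_1+1$, so \eqref{eq:rare} will follow from $\eta(F)\leq C\tau^{1/4}$.

Choose for each point of $F$ a scale as in \eqref{eq:hit}. Selecting greedily, larger scales first, we obtain disjoint squares $B(w_0,r_0)$ whose doubles cover $F$, with each $(w_0,r_0)$ satisfying \eqref{eq:hit}. These pairs are good, so $\eta(B(w_0,r_0))\geq c_0\tau^{9/2}r_0$ and
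\begin{equation}\label{eq:tops}
\sum r_0\leq C\tau^{-9/2}.
\end{equation}

Fix one of the squares, and let $w\in F_0\coloneqq F\cap B(w_0,2r_0)$. By \eqref{eq:doubling} and \eqref{eq:E1}, we have $r_0\in\Sc_\tau(w)$ and $D(w,r)\leq C\tau^4$ for $r\leq r_0$. Since $T_z(w_0,r_0)\leq\tau$ and $(w,z)$ was not discarded, $r_0$ is not terminal for $w$. Hence \eqref{eq:tilt} gives
\begin{equation}\label{eq:top}
T_z(w,r_0/2)\leq2L\tau^2\leq\tau .
\end{equation}
Let $\rho(w)\leq r_0/2$ be the smallest element of $\Sc_\tau(w)$ such that $T_z(w,r)\leq\tau$ for all scales $r\in[\rho(w),r_0/2]$. All these pairs are good. Again $\rho(w)$ is not terminal, so $(w,\rho(w)/2)$ is good and has tilt greater than $\tau$. By \eqref{eq:tilt},
\begin{equation}\label{eq:leaf}
T_z(w,\rho(w))\geq\tau/(2L).
\end{equation}

Above these scales, $F_0$ looks like a graph. Namely, if $w,w'\in F_0$ and $r$ is a scale with $\rho(w),\rho(w')\leq r\leq r_0/2$, then
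\begin{equation}\label{eq:graph}
|t-t'|\leq2r\quad\Longrightarrow\quad|w-w'|\leq6C_1r .
\end{equation}
This is clear for $r=r_0/2$. If it holds for $2r$, then Lemma~\ref{lem:compare} applies to $(w,2r)$ and $(w',r)$. Together with \eqref{eq:C1}, it gives
\begin{align*}
|v-v'|&\leq|v-\ell_{w,2r}(t')|+|\ell_{w,2r}(t')-\ell_{w',r}(t')|+|\ell_{w',r}(t')-v'|\\
&\leq4C_1r+2L\tau r+C_1r\leq6C_1r .
\end{align*}

Let $P(w)$ be the dyadic interval of length $\rho(w)$ that contains $t$. These intervals lie in at most nine dyadic intervals $R$ of length $r_0/2$. Take finitely many maximal intervals $P(w)$ in one $R$, and let $\mathcal T$ consist of them and their ancestors in $R$. For $I\in\mathcal T$ choose $w_I\in F_0$ with $P(w_I)\subseteq I$, with equality if $I$ is minimal. Put
\[
g_I(s)=\ell_{w_I,|I|}(s)-zs,\qquad\beta_I=\beta(w_I,|I|).
\]
By \eqref{eq:graph} and Lemma~\ref{lem:compare}, the hypotheses of Lemma~\ref{lem:fold} hold.

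Let $I\neq R$ be a critical strict ancestor of a minimal interval $P$. Comparing $(w_P,2|I|)$ with $(w_I,|I|)$ gives
\[
|\theta(w_P,2|I|)-z|\leq1000L\beta_I+L\beta(w_P,2|I|)\leq1001L^2\beta(w_P,2|I|).
\]
The left side is also at most $\tau$, so \eqref{eq:crit} holds for $w_P$ at scale $2|I|$. Hence $P$ has at most $n+1$ critical strict ancestors. Lemma~\ref{lem:fold}, \eqref{eq:top} and \eqref{eq:leaf} now give
\[
\sum_P|P|\leq C(16L)^n\,\tau r_0\leq C\tau^{3/4}r_0 .
\]
The finite family was arbitrary, so the same bound holds for the sum over all maximal intervals. By \eqref{eq:graph}, the points of $F_0$ above a maximal interval $P$ lie in $B(w_P,6C_1|P|)$, which has measure at most $C\tau^4|P|$. Therefore $\eta(F_0)\leq C\tau^{19/4}r_0$. Summing with \eqref{eq:tops} gives $\eta(F)\leq C\tau^{1/4}$, and \eqref{eq:rare} is proved.

\medskip\noindent\textbf{Avoidance of Typical Directions}\\
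We claim that for almost every $(w,z)\in E\times\R$, as $r\to0$ through scales,
\begin{equation}\label{eq:avoid}
\liminf\ T_z(w,r)\,D(w,r)^{-1/2}>0 .
\end{equation}
Take $\tau_0$ small and $\tau_{k+1}=\tau_k^{9/8}$. The intervals $(\tau_k^{9/2},\tau_k^4]$ cover $(0,\tau_0^4]$, and $\sum_k1/\log(1/\tau_k)<\infty$. On $E_0$, the claim thus follows from \eqref{eq:rare} and the Borel--Cantelli lemma.

If $w\in E\setminus E_0$, then $D(w,\cdot)$ is bounded below on the scales by \eqref{eq:E1}. So $\Sc_\tau(w)$ contains every scale when $\tau$ is small. By Proposition~\ref{prop:sum}, $\sum_r\beta(w,r)<\infty$ for almost every such $w$. Then all small scales are good, and $\theta(w,r)$ converges by Lemma~\ref{lem:compare}. Hence \eqref{eq:avoid} holds for every $z$ other than the limit.

\medskip\noindent\textbf{Conclusion with an Energy Estimate}\\
Fix an integer $j\geq1$ with $2^{-j}\leq r_*$ and a dyadic square $Q$ of side $2^{-j}$. Constants may now depend on $j$. For $|z|\leq j$, let
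\[
Y_z=\bigl\{w\in E\cap Q:\ T_z(w,r)\geq D(w,r)^{1/2}/j\text{ for all scales }r\leq2^{-j}\bigr\}.
\]
By \eqref{eq:avoid}, it is enough to show that $\pi_z(\eta|_{Y_z})$ is absolutely continuous for almost every such $z$.

Put $\tilde\beta(w,r)=\sum_{k\geq0}2^{-k}\beta(w,2^{-k}r)$. If $(w,r)$ is good, then
\[
|v-\ell_{w,r}(t)|\leq C\tilde\beta(w,r)\,r .
\]
To see this, apply Lemma~\ref{lem:compare} at successive scales as long as they are good, and bound the remainder by \eqref{eq:C1}. A first bad scale $2^{-k}r$ contributes $2^{-k}$ to $\tilde\beta$, which covers that remainder.

Let $w,w'\in E$, let $r$ be a scale with $r/2<|w-w'|\leq r$, and put $\delta=\tilde\beta(w,r)+\tilde\beta(w',r)$. Then
\begin{equation}\label{eq:secant}
T_z(w,r)\leq C\bigl(\delta+|\pi_z(w-w')|/r\bigr).
\end{equation}
Indeed, $T_z$ is bounded, so we may assume that $\delta$ is small. Both pairs are then good, and the last estimate and Lemma~\ref{lem:compare} give $|v-v'-\theta(w,r)(t-t')|\leq C\delta r$. This forces $|t-t'|\geq r/(4C_1)$, and \eqref{eq:secant} follows.

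For small $\varepsilon>0$, consider
\[
\mathcal E_\varepsilon=\frac1\varepsilon\int_{-j}^j(\eta\times\eta)\bigl\{(w,w')\in Y_z^2:|\pi_z(w-w')|\leq\varepsilon\bigr\}\,dz .
\]
Pairs with $|w-w'|\leq\varepsilon$ contribute at most $C$, by \eqref{eq:E1}. A pair with $r/2<|w-w'|\leq r$ is counted for a set of $z$ of length at most $C\varepsilon/r$. By \eqref{eq:secant}, it is counted only if $1\leq CD(w,r)^{-1/2}(\delta+\varepsilon/r)$. Using \eqref{eq:doubling} and the symmetry of $\delta$, we get
\begin{align*}
\mathcal E_\varepsilon&\leq C+C\int_E\sum_{r\geq\varepsilon}D(w,r)^{1/2}\bigl(\tilde\beta(w,r)+\varepsilon/r\bigr)\,d\eta(w)\\
&\leq C+C\int_E\sum_rD(w,r)^{1/2}\beta(w,r)\,d\eta(w).
\end{align*}
Every pair $(w,r)$ satisfies $\tau^5\leq D(w,r)\leq C\tau^5$ for some $\tau\in\{1/4,1/8,\dots\}$. Since $\beta\leq C\tau^{-1}\min\{\beta,\tau\}$, Proposition~\ref{prop:sum} shows that each $\tau$ contributes at most $C\tau^{3/2}$. Thus $\mathcal E_\varepsilon$ is bounded.

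By Fatou's lemma, for almost every $z$ the functions $\pi_z(\eta|_{Y_z})*\varepsilon^{-1}\mathbf 1_{[0,\varepsilon]}$ are bounded in $L^2$ along a sequence $\varepsilon\to0$. Hence $\pi_z(\eta|_{Y_z})$ has a square integrable density.
\end{proof}

We now return to networks. For an open set $U\subseteq\R^d$, let $\mu_U$ be the restriction of $\mu$ to the open set of hyperplanes that meet $U$.

\begin{corollary}\label{cor:hessian}
If $\mu\in\M(\Hyp)$ and $f_\mu$ is $C^\infty$ on $U$, then $f_{\mu_U}\in W^{2,1}_{\mathrm{loc}}(\R^d)$. In particular, a finite cost function whose singular support contains no hyperplane lies in $W^{2,1}_{\mathrm{loc}}(\R^d)$, and a compactly supported finite cost function lies in $W^{2,1}(\R^d)$.
\end{corollary}
\begin{proof}
Let $\nu$ and $\nu_U$ correspond to $\mu$ and $\mu_U$ as in \eqref{eq:slice}. A partition of unity gives $\nu_U=\sum_i\varphi_i\nu$, where the sum converges in total variation and Lemma~\ref{lem:micro} applies to each $\varphi_i$. By Theorem~\ref{thm:main}, $\pi_z\nu_U$ is absolutely continuous for almost every $z$. Hence $\partial_y^2f_{\mu_U}\in L^1_{\mathrm{loc}}(\R^d)$ by \eqref{eq:slice}. The vertical direction is arbitrary, so by polarization all second derivatives of the Lipschitz function $f_{\mu_U}$ are locally integrable. For the remaining statements, take $U$ to be the complement of the singular support, so that $\mu_U=\mu$.
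\end{proof}

\begin{corollary}\label{cor:main}
Let $f_\mu$ be almost everywhere piecewise linear on a connected open set $\Omega$, with crease set $K$. Let $\mu'$ be the restriction of $\mu$ to the hyperplanes $\mathfrak h$ with $\mathfrak h\cap\Omega\subseteq K$. Then $f_\mu-f_{\mu'}$ is affine on $\Omega$, and
\[
K=\bigcup_{\mathfrak h\in\supp\mu'}(\mathfrak h\cap\Omega).
\]
If $\Omega=\R^d$, then $\mu'=\mu$.
\end{corollary}
\begin{proof}
Let $U=\Omega\setminus K$, so that $\mu=\mu_U+\mu'$. Both $f_\mu$ and $f_{\mu'}$ are locally affine on $U$. The Hessian of $f_{\mu_U}$ therefore vanishes on $U$, which has full measure in $\Omega$. By Corollary~\ref{cor:hessian} this Hessian is a function, so $f_{\mu_U}$ is affine on $\Omega$. If $\Omega=\R^d$, it follows that $\mu_U=0$.

No hyperplane in $\supp\mu'$ meets $U$. Conversely, suppose $x\in\Omega$ lies on none of them. The hyperplanes that meet a closed ball form a compact set, so some ball about $x$ meets none of them. On that ball $f_{\mu'}$ is affine, and so $x\in U$.
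\end{proof}

This proves the theorem in the introduction, since no hyperplane fits in a compact set when $d\geq2$. The second part of the next corollary recovers the results of \cite{McC}, without an assumption on the interiors of the polyhedra.

\begin{corollary}\label{cor:global}
Let $f_\mu$ be almost everywhere piecewise linear on $\R^d$, with crease set $K$.
\begin{enumerate}
\item The components of $\R^d\setminus K$ are convex, and $f_\mu$ is a difference of two convex finite cost functions that are affine on each component.
\item If the polyhedra leave uncovered a set of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure, then $\supp\mu$ is countable. If there are finitely many polyhedra, then $\supp\mu$ is finite.
\end{enumerate}
\end{corollary}
\begin{proof}
A component lies on one side of each hyperplane in $\supp\mu$, so its convex hull misses $K$. The two convex functions are $f_{\mu^+}$ and $f_{\mu^-}$. For (2), $K$ lies in the union of the uncovered set and the boundaries of the polyhedra. A set of $\sigma$-finite $(d-1)$-dimensional measure contains only countably many hyperplanes. Finitely many closed polyhedra that cover almost every point cover every point, and then $K$ lies in finitely many hyperplanes.
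\end{proof}

\begin{remark}
The hypothesis that $K$ is null cannot be weakened to $K$ being nowhere dense and of small measure. Start from a smooth radial bump that is locally constant off a thin closed shell, and run through a countable base of balls in the interior of the shell. If the current ball meets no ball flattened earlier, use a cutoff of radius $\rho$ inside it to replace the function near its center $x_0$ by its first order Taylor polynomial. The correction is $\rho^2\psi_\rho((x-x_0)/\rho)$ with $\psi_\rho$ bounded in $C_c^\infty$, so its measure has total variation $O(\rho)$ by \cite{OWSS}. If the radii decrease fast enough, the limit is a non-zero compactly supported finite cost function whose crease set is a nowhere dense subset of the shell.
\end{remark}

\end{document}
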